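# Online Robust Planning under Observation Uncertainty: Tower-Type Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based planners are attractive because their number of simulator calls does not grow with the state space. With Robust Sparse Sampling (RSS), Shazman et al. showed that this property survives total variation (TV) uncertainty in the transition model, and they proposed an extension to partially observable problems. We determine what that extension costs.

We consider POMDPs with finite but arbitrarily large state and observation spaces, a fail-state, and at least two actions. Nominal observation likelihoods can be evaluated and are bounded by a constant $B\ge2$. Nature chooses from rectangular TV balls at every step. Fix the horizon $H\ge3$ and the other parameters, and let $\epsilon\to0$. If only the transitions are uncertain, $\mathrm{poly}(1/\epsilon)$ calls suffice for an $\epsilon$-optimal robust policy. If the observation model is uncertain, with any radius in $(0,1/2)$, the optimal size-independent number of calls is **a tower of exactly $H-2$ exponentials** topped by $\epsilon^{-\Theta(1)}$. For discounted infinite-horizon problems, the tower has height $\Theta(\log(1/\epsilon))$. The lower bound applies to every planner that accesses transitions by sampling, and it also holds when nature must commit to a single model.

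## 1 Introduction

Markov Decision Processes (MDPs) and their partially observable counterparts (POMDPs) are often far too large to solve state by state. *Online planners* work from a generative model instead. Sparse Sampling (Kearns, Mansour, and Ng 2002) acts near-optimally in an MDP with a number of samples independent of the state space. Lim et al. (2023) extended this to POMDPs with bounded importance weights, with no dependence on the observation space either.

These guarantees treat the generative model as correct. *Robust MDPs* (Iyengar 2005) optimize the worst case over a set of models around it. Shazman et al. (2025) introduced RSS for TV balls under a fail-state assumption. Its cost is polynomial in $1/\epsilon$ at fixed depth and quasi-polynomial under discounting, like that of Sparse Sampling. They name POMDPs as a next step.

In a POMDP the observation model is estimated too, so it needs its own uncertainty radius. Since robustness and partial observability are each affordable, one might expect their combination to be affordable. We show that it is not. A size-independent guarantee still exists, but each additional observation adds one exponential to its cost.

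### 1.1 Contributions

Write $\exp^{(k)}$ for the $k$-fold iterated exponential. All results assume finite spaces, a fail-state and bounded nominal likelihoods. The upper bounds assume that nature may choose anew at each step.

- **Lower bound.** For every observation radius in $(0,1/2)$, fixed $H\ge3$ and small $\epsilon$, every planner needs $\exp^{(H-2)}(\Omega(\epsilon^{-2}))$ calls (Theorem 1). The hard models have two actions, likelihoods at most 2, and only one unknown transition distribution.
- **Matching height.** A planner that we call *Robust Controller Sampling* uses $\exp^{(H-2)}(\mathrm{poly}(1/\epsilon))$ calls when the other parameters are fixed (Theorem 2).
- **Source of the difficulty.** With an exact observation model and any transition radius below 1, $\mathrm{poly}(1/\epsilon)$ calls suffice at fixed horizon (Theorem 3).

### 1.2 Related Work

Dam et al. (2026) and Massas and Indelman (2026) develop robust tree search for fully observed problems. Osogami (2015) studies robust POMDPs, and Bovy et al. (2024) show that static and dynamic uncertainty can give them different values. Lev-Yehudi, Barenboim, and Indelman (2024) use TV distance to bound the effect of replacing an observation model. Pariente and Indelman (2026) give sampling guarantees for an iterated CVaR objective over beliefs.

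The closest setting is that of Caduri Kalif and Indelman (2026). They study online planning in continuous robust POMDPs with separate transition and observation radii, and bound the distance between true and nominal beliefs. Our question is the minimax cost of approaching the exact robust optimum, for which we know of no earlier characterization. Our lower bound does not restrict guarantees for a relaxed objective, or guarantees whose error stays positive at a fixed radius.

Several ideas in the proofs have earlier sources.

- Building a tower from exponentially many nearly orthogonal sign patterns follows Gowers (1997). Perturbing two hypotheses toward each other comes from robust testing (Huber 1965).
- Hoey and Poupart (2005) and Bai, Hsu, and Lee (2014) group observations by the plan that follows them. Kearns, Mansour, and Ng (1999) evaluate many policies on shared samples.
- Our decoder resembles the replica matching of Hartline, Kleinberg, and Malekian (2011). We also use sampled Gram matrices (Frieze, Kannan, and Vempala 2004) and Maurey's sampling argument (Pisier 1981).

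## 2 Preliminaries

### 2.1 Robust POMDP

A model has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, an initial state $s_0$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1]$. At times $t=0,\dots,H-1$ the agent picks $a_t$ and earns $\gamma^tr(s_t,a_t)$. Then $s_{t+1}\sim P_{s_t,a_t}$ and $o_{t+1}\sim Z_{s_{t+1}}$. A policy maps past actions and observations to a distribution over actions.

Given nominal kernels $P^o,Z^o$ and radii $\rho_P,\rho_Z\in[0,1)$, nature may use any distributions with
$$\mathrm{TV}(P_{s,a},P^o_{s,a})\le\rho_P,\qquad \mathrm{TV}(Z_s,Z^o_s)\le\rho_Z .$$
Under *dynamic* uncertainty, our default, nature chooses at each step, knowing the states, actions and observations so far. Under *static* uncertainty it fixes one pair $(P,Z)$. We write $V^\pi_H$ for the worst-case expected return and $V^*_H=\sup_\pi V^\pi_H$.

**Assumption (Fail-State).** As in RSS, some state $s_f$ has zero reward and is absorbing in every admissible model.

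**Assumption (Bounded Likelihoods).** For a known distribution $\nu$ on $\mathcal O$, we have $Z^o_s(o)=z(o|s)\nu(o)$ with $z\le B$.

### 2.2 Robust Value Function Dual Form

Let $\mathsf R_\rho(P,f)=\min\{\mathbb E_{P'}f:\mathrm{TV}(P',P)\le\rho\}$. For $f$ with values in $[0,H]$, the dual form behind RSS (Panaganti et al. 2022) reads
$$\mathsf R_\rho(P,f)=\mathsf T_\rho(P,f)+\rho\min f,\tag{1}$$
where
$$\mathsf T_\rho(P,f)=\max_{\eta\in[0,H]}\{\mathbb E_P\min(f,\eta)-\rho\eta\}=\int_0^H\big(P(f>\eta)-\rho\big)_+\,d\eta.\tag{2}$$
The two expressions in (2) give
$$\mathsf T_\rho(P,f)-\mathsf T_\rho(P',f')\le\mathbb E_P(f-f')_++H\sup_\eta|P(f'>\eta)-P'(f'>\eta)|.\tag{3}$$
Both $\mathsf R_\rho$ and $\mathsf T_\rho$ are monotone in $f$ and 1-Lipschitz in the sup norm.

Let $\pi_{a,o}$ be the continuation of $\pi$ after $(a,o)$. With $V_0^\pi=0$, backward induction gives
$$\begin{aligned}V^\pi_d(s)&=\sum_a\pi(a)\big[r(s,a)+\gamma\mathsf T_{\rho_P}(P^o_{s,a},W^{\pi,a})\big],\\ W^{\pi,a}(s')&=\mathsf R_{\rho_Z}\big(Z^o_{s'},\,o\mapsto V^{\pi_{a,o}}_{d-1}(s')\big).\end{aligned}\tag{4}$$
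The fail-state removes the term $\rho\min f$ from the transition backup. The corresponding minimum over observations remains, and it causes the tower.

### 2.3 Sample-Based Planners

A planner knows the spaces, $r$, $\nu$, $s_0$ and the numerical parameters. One *call* samples $P^o_{s,a}$, samples $Z^o_s$, or evaluates $z(o|s)$, at arguments of its choice. Calls may be adaptive and may occur at any time in the episode.

Averaged over its randomness, a planner induces a policy $\pi$. It is *$\epsilon$-optimal* if $V^\pi_H(s_0)\ge V^*_H(s_0)-\epsilon$, which is the criterion used for RSS. Let $N_H(\epsilon)$ be the least budget of calls per episode with which one planner is $\epsilon$-optimal on all models with the given $|\mathcal A|,B,\gamma,\rho_P,\rho_Z$.

Throughout, $\epsilon\in(0,1)$ and $X=2|\mathcal A|BH/\epsilon$.

## 3 Robust Controller Sampling (RCS)

### 3.1 Robust Value Estimation via Controllers

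Nature can put mass $\rho_Z$ on any observation, however rare, so sampling observations does not reveal the minimum in (1). RCS therefore limits the number of responses that observations can trigger.

Fix integers $X\le M_2\le\dots\le M_H$. A *decoder* $D$ is a randomized map from observations to labels, and $ZD$ denotes the law of the label when $o\sim Z$.

- A *plan* of depth 1 is an action.
- A *controller* of depth $d$ is a finite mixture of plans of depth $d$.
- A *plan* of depth $d\ge2$ is a tuple $(a,D,p_1,\dots,p_{M_d})$, whose *menu* $p_1,\dots,p_{M_d}$ consists of controllers of depth $d-1$. It plays $a$, decodes the next observation into a label $k$, and runs $p_k$.

The *certified value* $U$ equals $r(\cdot,a)$ for an action and is linear in mixtures. For a plan $p$ of depth at least 2,
$$U_p(s)=r(s,a)+\gamma\mathsf T_{\rho_P}(P^o_{s,a},W_p),\qquad W_p(s')=\mathsf R_{\rho_Z}\big(Z^o_{s'}D,\,k\mapsto U_{p_k}(s')\big).\tag{5}$$
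Decoding cannot increase TV distance. By induction, running $p$ with fresh randomness at each step earns at least $U_p(s)$ in expectation against every strategy of nature.

### 3.2 RCS Algorithm

**Algorithm 1: Robust Controller Sampling.** The menu sizes $M_d$ and the width $C$ are set in Appendix A.2.

1. Build a list $\mathcal N$ of depth-$H$ controllers by Lemma 5, for the point mass at $s_0$ and accuracy $\epsilon/4$.
2. Grow an RSS tree of hidden states from $s_0$, with $H$ levels and $C$ sampled successors per node and action.
3. At each non-root node, sample $C$ observations and run every decoder of that level on each of them.
4. Compute estimates $\hat U_p$ from the leaves upward, using the empirical laws of successors and labels in (5).
5. Run a controller $p\in\mathcal N$ that maximizes $\hat U_p(s_0)$.

## 4 Theoretical Analysis

Complete proofs are in Appendix A.

### 4.1 Lower Bound

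**Theorem 1.** *Let $H\ge3$, $|\mathcal A|\ge2$, $B\ge2$ and $\rho_Z\in(0,1/2)$. Define*
$$\theta=\sqrt{2\rho_Z},\qquad\kappa=\frac{\rho_Z(1-\theta)}{2-\theta},\qquad\beta=\gamma(1-\rho_P),\qquad\epsilon_H=\frac{(\beta\kappa^3)^{H-1}}{2000}.$$
*For every $\epsilon\le\epsilon_H$, under dynamic or static uncertainty,*
$$N_H(\epsilon)\ge\exp^{(H-2)}\big((\epsilon_H/\epsilon)^2\big).$$
*The hard models differ only in the transition distribution out of $s_0$, and their likelihoods lie in $[1-\theta,1+\theta]$. The budget needed on them is also at least $\epsilon|\mathcal S|/2$.*

**Proof Sketch.** Acting on an observation brings a gain when the observation is genuine. It also lets nature forge that observation in a hidden state where the response is harmful. The agent must therefore decide which observations to trust.

Suppose one time step poses $n$ independent decisions of this kind. They can be resolved in $e^{\Omega(n)}$ nearly orthogonal ways. One step earlier, we make each of these ways the response to its own observation, and add a hidden state that is appreciably harmed by that response alone. The earlier step then poses $e^{\Omega(n)}$ decisions, while the total stake shrinks only by the factor $\kappa$. The correct decisions at the first step are encoded in the initial transition, and a sample reveals at most one of them.

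### 4.2 Performance Guarantees

The constants hidden in the next two theorems are absolute.

**Theorem 2.** *Under dynamic uncertainty, for $H\ge2$ and all $\rho_P,\rho_Z\in[0,1)$, RCS is $\epsilon$-optimal and gives*
$$N_H(\epsilon)\le\exp^{(H-2)}\big(X^{O(|\mathcal A|H^3)}\big).$$

**Proof Sketch.** For a given belief, we cluster the continuations of a policy and keep one member of each cluster. The minimum in (1) can only increase, and the other term changes little on average. The minimax theorem turns this average guarantee into one that holds at every state, as the next level of the induction requires. Each menu size is a covering number of the previous level, which costs one exponential.

**Theorem 3.** *Under dynamic uncertainty, if $\rho_Z=0$, then $N_H(\epsilon)\le X^{O(H^2)}$ for every $\rho_P\in[0,1)$.*

**Proof Sketch.** Without the minimum over observations, the value functions of all policies form a class of small Rademacher complexity. One RSS tree then evaluates every policy at once.

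### 4.3 Complexity under Discounting

Define $N_\infty$ in the same way for the infinite-horizon return. Let $\log^*N$ be the number of logarithms needed to bring $N$ down to at most 1.

**Corollary 1.** *Fix $\gamma\in(0,1)$, $|\mathcal A|\ge2$, $B\ge2$ and the radii. Under dynamic uncertainty, as $\epsilon\to0$,*
$$\begin{aligned}N_\infty(\epsilon)&\le\exp\big(O(\log^3(1/\epsilon))\big)&&\text{if }\rho_Z=0,\\ \log^*N_\infty(\epsilon)&=\Theta(\log(1/\epsilon))&&\text{if }0<\rho_Z<1/2.\end{aligned}$$

In the second case, the best worst-case error achievable with $N$ calls is $2^{-\Theta(\log^*N)}$.

## 5 Conclusions

Under the assumptions of Section 2, the size-independent guarantee of RSS extends to POMDPs. At fixed horizon its cost stays polynomial when the observation model is exact. For any observation radius in $(0,1/2)$, the cost becomes a tower of height $H-2$. An efficient planner for that case needs additional structure, stronger model access, or a weaker objective.

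**Limitations.** These are worst-case results. The threshold $\epsilon_H$ is small, and the hard models have very large state and observation spaces. The bounds match in the height of the tower but not in the polynomial at its top. The lower bound does not cover $\rho_Z\ge1/2$, a single joint ball over next states and observations, or access to transition probabilities. The upper bounds count calls rather than computation, and are proved for finite spaces and dynamic uncertainty.

## Appendix A: Proofs

### A.1 The Lower Bound

Write $\rho=\rho_Z$ and $\lambda=\theta/(2-\theta)\in(0,1)$. Direct substitution gives
$$\theta^2=2\rho,\qquad\lambda\theta(1-\theta)=(1-\lambda)\rho=2\kappa,\qquad\kappa<1/4.\tag{6}$$

A *$k$-layer system* has layers of states $k,k-1,\dots,1$, visited in that order. Its transitions are exact and independent of actions. Each layer has its own observation alphabet and reference distribution, and each state of layer 1 carries a sign $\zeta\in\{\pm1\}$.

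A *test* $\tau$ reads the $k$ observations and outputs a possibly random guess $a\in\{\pm1\}$, with *payoff* $\zeta a$. Let $w_\tau(u)$ be its worst-case expected payoff under dynamic observation uncertainty when the first state has law $u$. Since nature sees the state, $w_\tau$ is linear in $u$.

Given distributions $u_{i,\sigma}$ on layer $k$, for $i\in[n]$ and $\sigma=\pm1$, put
$$\bar u=\frac1{2n}\sum_{i,\sigma}u_{i,\sigma},\qquad u[x]=\frac1n\sum_iu_{i,x_i}\quad\text{for }x\in\{\pm1\}^n.$$
For $c>0$ and $\alpha\ge0$, they form an *$(n,c,\alpha)$-gadget* if two properties hold.

- **(G1)** For each $x\in\{\pm1\}^n$ there is a test $\tau_x$ with $w_{\tau_x}(u_{i,\sigma})\ge c(\sigma x_i-\alpha)$ for all $i,\sigma$.
- **(G2)** There is a fixed admissible observation kernel $\tilde Z$ under which, starting from $\bar u$, the sign $\zeta$ is uniform and independent of the observations.

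Property (G1) implies
$$w_{\tau_x}(u[x'])\ge c\big(\langle x,x'\rangle/n-\alpha\big).\tag{7}$$

**Lemma 1.** *For odd $n$ there is a one-layer $(n,c,0)$-gadget with $4n$ states, $c\ge\kappa/\sqrt n$, and likelihoods in $[1-\theta,1+\theta]$.*

*Proof.* The states are the triples $(i,\sigma,\zeta)$, and $u_{i,\sigma}$ picks $\zeta$ uniformly. There are two kinds of symbols.

- Each sign $\omega=\pm1$ has reference mass $\theta/2$ and likelihood $1+\theta\zeta\omega$.
- The vectors $v\in\{\pm1\}^n$ share reference mass $1-\theta$ equally and have likelihood $1+\theta\zeta\sigma v_i$.

The test $\tau_x$ guesses $\omega$ on a sign and $\operatorname{sign}\langle x,v\rangle$ on a vector. For uniform $v$, let $\Sigma=\sum_iv_i$. By symmetry, $\mathbb E[v_i\operatorname{sign}\langle x,v\rangle]=x_i\mathbb E|\Sigma|/n$. The nominal payoff at $(i,\sigma,\zeta)$ is therefore
$$\theta^2+c\sigma x_i,\qquad\text{where }c=\theta(1-\theta)\,\mathbb E|\Sigma|/n.$$
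Nature can lower it by at most $2\rho=\theta^2$, which proves (G1). Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{n/3}$. Since $\theta(1-\theta)\ge2\kappa$, we get $c\ge\kappa/\sqrt n$.

For (G2), let $\tilde Z$ set the likelihood of both signs to 1. This moves mass $\theta^2/2=\rho$. After averaging over $\sigma$, the observation has the reference law for either value of $\zeta$. ∎

The next lemma is the exponentiation step.

**Lemma 2.** *Take an $(n,c,\alpha)$-gadget, $\delta>0$ and $n'\ge1/\delta$. Suppose $x^0,\dots,x^{n'}\in\{\pm1\}^n$ satisfy $|\langle x^j,x^l\rangle|\le\delta n$ for $j\ne l$. Adding one layer of $2n+2n'$ states, with likelihoods in $[1-\theta,1+\theta]$, gives an $(n',\kappa c,(\alpha+2\delta)/\kappa)$-gadget.*

*Proof.* The new symbols are the pairs $(j,\omega)$ with $0\le j\le n'$ and $\omega=\pm1$. Their reference masses are $\nu(0,\omega)=\theta/2$, and $\nu(j,\omega)=(1-\theta)/(2n')$ for $j\ge1$. There are two kinds of new states.

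- For $i\in[n]$, state $g_{i,\sigma}$ gives symbol $(j,\omega)$ likelihood $1+\theta\omega\sigma x^j_i$. Its successor has law $u_{i,\sigma}$.
- For $j\in[n']$, state $h_{j,\omega}$ gives every symbol likelihood 1. Its successor has law $u[-\omega x^j]$.

Let $\bar g$ and $\bar h$ be uniform on the two kinds. Identifying a state with its point mass, set
$$u'_{j,\omega}=\lambda\bar g+(1-\lambda)h_{j,-\omega}\qquad(j\in[n']).$$

*Property (G1).* Fix $y\in\{\pm1\}^{n'}$. Call $(j,\omega)$ *trusted* if $j=0$ or $\omega=y_j$. The new test continues with $\tau_{\omega x^j}$ after a trusted symbol, and otherwise guesses by a fair coin. Write $w$ for its worst-case payoff.

At $g_{i,\sigma}$, the continuation payoff after $(j,\omega)$ is at least $c(f-\alpha)$, where $f=\omega\sigma x^j_i$ on trusted symbols and $f=0$ elsewhere. The nominal mean of $f$ is
$$\mathbb E_\nu f+\theta\,\nu(\text{trusted})=\mathbb E_\nu f+\theta^2+\theta(1-\theta)/2.$$
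Nature lowers this by at most $2\rho=\theta^2$. The term $\mathbb E_\nu f$ is odd in $\sigma$, so averaging gives
$$w(\bar g)\ge c\big(\theta(1-\theta)/2-\alpha\big).\tag{8}$$

At $h_{l,\omega}$, inequality (7) shows that every symbol has continuation payoff at least $-c(\delta+\alpha)$, with one possible exception. The exception is $(l,\omega)$ when it is trusted, and its payoff is at least $-c(1+\alpha)$. Nature can give that symbol probability at most $\rho+\delta$. Hence
$$w(h_{l,\omega})\ge-c\big(\rho\,\mathbf 1[\omega=y_l]+2\delta+\alpha\big).\tag{9}$$
Combining (6), (8) and (9),
$$w(u'_{l,\omega})\ge c\big(\kappa-2\kappa\,\mathbf 1[\omega=-y_l]-2\delta-\alpha\big)=\kappa c\Big(\omega y_l-\frac{\alpha+2\delta}\kappa\Big).$$

*Property (G2).* Extend $\tilde Z$ as follows. At $g_{i,\sigma}$, set the likelihood of $(0,\pm1)$ to 1, which moves mass $\rho$. At $h_{j,\omega}$, emit $(j,\omega)$ with probability $\rho$ and otherwise sample $\nu$. Both changes are admissible.

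Start from $\bar u'=\lambda\bar g+(1-\lambda)\bar h$. Let $\psi_j=\frac1{2n}\sum_{i,\sigma}\sigma x^j_iu_{i,\sigma}$, so that $u[\pm x^j]=\bar u\pm\psi_j$. For $j\ge1$, the unnormalized law of the successor on the event that $(j,\omega)$ is emitted is
$$\lambda\frac{1-\theta}{2n'}(\bar u+\theta\omega\psi_j)+(1-\lambda)\Big[(1-\rho)\frac{1-\theta}{2n'}\bar u+\frac\rho{2n'}(\bar u-\omega\psi_j)\Big].$$
The terms in $\psi_j$ cancel by (6), leaving a multiple of $\bar u$. For $j=0$, both kinds of states contribute multiples of $\bar u$. So the successor has law $\bar u$ independently of the new symbol, and (G2) for the old gadget applies. ∎

**Proof of Theorem 1.**

*Parameters.* Put $L=H-1$ and $\delta=\kappa^L/4$. Let $n_1$ be the largest odd integer not exceeding $(\beta^L\delta/(2\epsilon))^2$, and define
$$t_k=\delta^2n_k/10,\qquad n_{k+1}=\lceil e^{2t_k}\rceil.$$
Since $\epsilon\le\epsilon_H\le\beta^L\delta^3/30$,
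$$t_1\ge10\,\delta^{-2}(\epsilon_H/\epsilon)^2.$$
Whenever $t_k\ge10\delta^{-2}$, we have $n_k\le t_k^2$ and $t_{k+1}\ge e^{2t_k}/t_k\ge e^{t_k}$. By induction these inequalities hold for all $k$. They also give $n_{k+1}\ge100n_k\ge1/\delta$.

Draw $n_{k+1}+1$ independent uniform vectors from $\{\pm1\}^{n_k}$. By Hoeffding's inequality, the probability that some pair has inner product exceeding $\delta n_k$ in absolute value is at most
$$n_{k+1}(n_{k+1}+1)e^{-5t_k}\le6e^{-t_k}<1.$$
So the vectors required by Lemma 2 exist. Lemma 1 and $L-1$ applications of Lemma 2 give an $L$-layer $(n_L,c,\alpha)$-gadget with
$$c\ge\frac{4\delta}{\sqrt{n_1}}\ge\frac{8\epsilon}{\beta^L},\qquad\alpha=2\delta\sum_{k=1}^{L-1}\kappa^{-k}\le\kappa<\frac12.\tag{10}$$

*The models.* Let $\mathcal O$ be the product of the layer alphabets, with the product reference distribution. The likelihood of a state depends only on the coordinate of its own layer. The tests read only that coordinate and $\tilde Z$ alters only that coordinate, so (G1) and (G2) remain valid. States outside the layers have likelihood 1.

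For $x\in\{\pm1\}^{n_L}$, model $x$ moves from $s_0$ to $u[x]$, then through the layers, and then to $s_f$. The actions are $\pm1$, and any further actions duplicate these. The reward is $(1+\zeta a)/2$ in layer 1, which is reached at time $L$, and zero elsewhere.

To account for $\rho_P$, add a nominally absorbing state $s_b$ with reward 1. Replace each transition distribution $P$, except those of $s_f$, by $(1-\rho_P)P+\rho_Ps_b$. By induction in (4), every policy has value $\sum_{t<d}\beta^t$ at $s_b$ and at most that value elsewhere. Hence (2) gives
$$\mathsf T_{\rho_P}\big((1-\rho_P)P+\rho_Ps_b,\,W^{\pi,a}\big)=(1-\rho_P)\,\mathbb E_PW^{\pi,a}.$$
Robust values are thus those of the system with exact transitions and discount $\beta$. By (7) and (10), the test $\tau_x$ shows that in model $x$
$$V^*_H(s_0)\ge\tfrac12\beta^L(1+c/2).\tag{11}$$
This also holds under static uncertainty, where nature is weaker.

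*A planner with $N$ calls.* Let nature use $\tilde Z$ and redirect each added mass $\rho_P$ from $s_b$ to $s_f$. This is an admissible static model. The trajectory avoids $s_f$ through time $L$ with probability $(1-\rho_P)^L$, and given this event it follows the layered system under $\tilde Z$.

Draw $x$ uniformly. Generate $N$ samples of $u[x]$ in advance, each by drawing an index $i$ and then a state from $u_{i,x_i}$. These suffice to answer all calls that depend on $x$. Condition on these samples, their indices, the signs of $x$ at those indices, and all other randomness of the planner and simulator. The planner is now a fixed test, and the remaining signs of $x$ are still uniform.

The first state of the real layered trajectory therefore has conditional law within TV distance $N/(2n_L)$ of $\bar u$. By (G2), the expected payoff is at most $N/n_L$. So for some $x$ the planner's robust value is at most $\frac12\beta^L(1+N/n_L)$. Comparing with (11) and using (10), $\epsilon$-optimality forces
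$$N\ge cn_L/4.$$

Finally, $c/4\ge\delta/\sqrt{n_1}\ge t_1^{-2}\ge e^{-t_{L-1}}$ and $n_L\ge e^{2t_{L-1}}$. Therefore
$$N\ge e^{t_{L-1}}\ge\exp^{(L-1)}(t_1)\ge\exp^{(H-2)}\big((\epsilon_H/\epsilon)^2\big).$$
Also $|\mathcal S|\le3+2n_L+6\sum_{k<L}n_k\le3n_L$ and $c\ge8\epsilon$, so $N\ge\epsilon|\mathcal S|/2$. ∎

### A.2 The Guarantee for RCS

We first construct decoders that can be run with few calls.

**Lemma 3.** *Let $\mathcal K$ be a finite label set, and let $\phi$ map $\mathcal O\times\mathcal K$ to a Euclidean space with $\|\phi\|\le\Gamma$. Put $\Phi(D)=\mathbb E_{o\sim\nu,\,k\sim D(o)}\phi(o,k)$. For each target $y$ and integer $m\ge1$, there is a decoder $D_y$ such that*
$$\|\Phi(D_y)-y\|\le\|\Phi(D)-y\|+\Gamma/\sqrt m\quad\text{for every decoder }D.$$
*Running $D_y$ requires $\phi(o,\cdot)$ at $m$ observations, which can be shared by all targets.*

*Proof.* Given $o$, insert it at a uniform position $I$ among $m-1$ fresh samples from $\nu$, obtaining $o_1,\dots,o_m$. Choose the lexicographically first labels $k_1,\dots,k_m$ that minimize $\|\frac1m\sum_i\phi(o_i,k_i)-y\|$, and output $k_I$.

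If $o\sim\nu$, the list is i.i.d. and independent of $I$. Hence $\Phi(D_y)=\mathbb E\frac1m\sum_i\phi(o_i,k_i)$, and $\|\Phi(D_y)-y\|$ is at most the expected minimum. Independent labels drawn from $D(o_i)$ are one candidate in the minimization. Their average lies within expected distance $\Gamma/\sqrt m$ of $\Phi(D)$. ∎

**Lemma 4.** *From $m$ independent samples of a state distribution $\mu$, one can define a family $\mathcal D$ of at most $(m+1)^{mM}$ decoders into $[M]$ such that*
$$\mathbb E\sup_D\min_{D'\in\mathcal D}\mathbb E_{s\sim\mu}\|Z^o_sD-Z^o_sD'\|_1\le4BMm^{-1/4}.$$
*Running all of them on one observation takes $m^2$ calls.*

*Proof.* Call the samples $s_1,\dots,s_m$. Apply Lemma 3 with
$$\phi(o,k)_{j,l}=m^{-1/2}z(o|s_j)\mathbf 1[k=l],\qquad\Gamma=B,$$
and all targets in $m^{-1/2}\{0,\frac1m,\dots,1\}^{m\times M}$. Since $\Phi(D)_{j,l}=m^{-1/2}(Z^o_{s_j}D)(l)$, each $\Phi(D)$ is within $\sqrt M/m$ of a target. So some $D'\in\mathcal D$ satisfies
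$$\frac1m\sum_j\|Z^o_{s_j}D-Z^o_{s_j}D'\|_2^2\le\Big(\frac{2\sqrt M}m+\frac B{\sqrt m}\Big)^2\le\frac{9B^2M}m.\tag{12}$$

Let $G(o,o')=\mathbb E_{s\sim\mu}z(o|s)z(o'|s)$, and let $\hat G$ be its sample version. Then $\Delta=\|G-\hat G\|_{L^2(\nu\otimes\nu)}$ has mean at most $B^2/\sqrt m$. Put $f_l(o)=D(l|o)-D'(l|o)$, so that $\sum_l\|f_l\|^2_{L^2(\nu)}\le2$.

The left side of (12) equals $\sum_l\langle\hat G,f_l\otimes f_l\rangle$. The corresponding average over $\mu$ is the same expression with $G$. By Cauchy–Schwarz they differ by at most $2\Delta$, for all $D,D'$ simultaneously. The supremum in the lemma is thus at most $\sqrt{M(9B^2M/m+2\Delta)}$, and Jensen's inequality finishes the proof. ∎

Write $\|f\|_\mu=\mathbb E_\mu|f|$. The *radius* of a list $\mathcal N$ of depth-$d$ controllers is $\sup_p\min_{p'\in\mathcal N}\|U_p-U_{p'}\|_\mu$, where $p$ ranges over all depth-$d$ controllers.

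**Lemma 5.** *Given samples from $\mu$ and $\xi\in(0,1)$, one can build a list $\mathcal N$ of depth-$d$ controllers with expected radius at most $\xi$. For $d=1$, $|\mathcal N|\le(|\mathcal A|/\xi+2)^{|\mathcal A|}$. For $d\ge2$, each of the following is at most $(XM_d/\xi)^{O(d^2)}$: $\ln|\mathcal N|$, the number of samples and calls used, and the cost of running all its decoders on one observation.*

*Proof.* For $d=1$, take all action distributions whose probabilities are multiples of $1/\lceil|\mathcal A|/\xi\rceil$.

For $d\ge2$, let $\mu'$ be the nominal law of the successor of $s\sim\mu$ under a uniform action. For $\mu'$, build a depth-$(d-1)$ list $\mathcal N'$ with accuracy $\xi/(3|\mathcal A|M_d)$, and a family $\mathcal D$ from Lemma 4 with accuracy $\xi/(3|\mathcal A|H)$. Let $\mathcal N$ contain all uniform mixtures of $K=\lceil(3H/\xi)^2\rceil$ plans assembled from $\mathcal A$, $\mathcal D$ and $\mathcal N'$, with repetition allowed.

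By (1), (3) and (5), two plans with the same action satisfy
$$\|U_p-U_{p'}\|_\mu\le|\mathcal A|\Big(\sum_{k=1}^{M_d}\|U_{p_k}-U_{p'_k}\|_{\mu'}+H\,\mathbb E_{s\sim\mu'}\|Z^o_sD-Z^o_sD'\|_1\Big).$$
So the largest distance from a plan to the set of assembled plans has expectation at most $2\xi/3$. Sampling $K$ components of a controller approximates its certified value with expected error at most $H/\sqrt K\le\xi/3$, so some choice of $K$ components does so. This proves the radius bound.

For the size,
$$\ln|\mathcal N|\le K\big(\ln|\mathcal A|+\ln|\mathcal D|+M_d\ln|\mathcal N'|\big).$$
Put $Y=XM_d/\xi$. All accuracies in the recursion are at least $Y^{-O(d)}$. At every level, therefore, $K$, $m$ and $\ln|\mathcal D|$ are at most $Y^{O(d)}$. Unrolling the $d$ levels gives the stated bounds. ∎

We now fix the menu sizes. Put $\xi_0=\epsilon/(8BH)$ and $M_1=\lceil X\rceil$. Let $M_d$ be the larger of $M_{d-1}$ and the bound on $|\mathcal N|$ in Lemma 5 for depth $d-1$ and accuracy $\xi_0$, rounded up. That bound depends only on earlier menu sizes and the numerical parameters, and not on $\mu$.

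**Lemma 6.** *For every policy $\pi$ and $1\le d\le H$, some depth-$d$ controller $p$ satisfies $U_p(s)\ge V^\pi_d(s)-2B\xi_0(d-1)$ for all $s$.*

*Proof.* The case $d=1$ is immediate. For $d\ge2$, fix $a$ and let $Q(s)$ be the corresponding bracket in (4). For each $o$, let $p^o$ be the controller that the induction hypothesis assigns to $\pi_{a,o}$. Put
$$\tilde W(s')=\mathsf R_{\rho_Z}\big(Z^o_{s'},\,o\mapsto U_{p^o}(s')\big)\ge W^{\pi,a}(s')-2B\xi_0(d-2).$$

Take any distribution $b$ on $\mathcal S$, and let $\mu$ be the nominal law of its successor under $a$. By Lemma 5, some list of at most $M_d$ controllers has radius at most $\xi_0$ for $\mu$. Group the $p^o$ by their nearest list element, and choose one *member* of each group. Let $p$ be the plan with action $a$ whose menu consists of these members, repeated if necessary, and whose decoder $D$ sends $o$ to the member chosen for its group. Then $\|U_{p^o}-U_{p_{D(o)}}\|_\mu\le2\xi_0$ for every $o$.

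The menu is a subset of $\{p^o\}$, so the minimum in (1) does not decrease at any state. Applying (3) to the other term,
$$W_p(s')\ge\tilde W(s')-B\,\mathbb E_{o\sim\nu}|U_{p^o}(s')-U_{p_{D(o)}}(s')|.$$
Applying (3) to the transition backup and averaging over $b$ gives
$$\mathbb E_b[U_p-Q]\ge-2B\xi_0(d-1).$$

Only finitely many plans have a deterministic decoder and a menu drawn from $\{p^o\}$. For each $b$, one of them satisfies the last inequality. By the minimax theorem for finite matrix games, a mixture of them satisfies it at every state. Mixing these controllers with weights $\pi(a)$ completes the induction. ∎

**Proof of Theorem 2.** Condition on the lists built in step 1, and let $\Lambda$ count the plans in them over all levels. By Lemma 5, $\ln\Lambda\le M_H^{O(H^2)}$.

The empirical distribution function of $C$ independent samples has uniform error above $u$ with probability at most $2e^{-2Cu^2}$ (Massart 1990). The expected maximum of $\Lambda$ such errors is therefore at most $u_C=\sqrt{\ln(2e\Lambda)/(2C)}$.

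Let $\mathrm{err}_d=\sup_s\mathbb E\max_p|\hat U_p(s)-U_p(s)|$, with the maximum over the listed depth-$d$ controllers. Then $\mathrm{err}_1=0$. For a fixed action, replacing the estimates at the children by exact certified values costs at most $\mathrm{err}_{d-1}$ in expectation, by (3). Replacing the empirical label laws, and then the empirical successor law, by the exact laws costs at most $Hu_C$ each. Summing over actions,
$$\mathrm{err}_d\le|\mathcal A|(\mathrm{err}_{d-1}+2Hu_C).$$
Thus $C=X^{O(H)}\ln(2e\Lambda)$ gives $\mathrm{err}_H\le\epsilon/4$.

In expectation, Lemma 6 loses at most $\epsilon/4$, the list loses at most $\epsilon/4$, and selection in step 5 loses at most $2\,\mathrm{err}_H\le\epsilon/2$. The selected controller earns at least its certified value against any nature, so RCS is $\epsilon$-optimal.

The tree has at most $(2|\mathcal A|C)^H$ nodes. Hence, for some integer $q=O(H^3)$, planning and execution use at most $M_H^q$ calls, and $\ln M_{d+1}\le M_d^q$ for $d\ge2$. Put $T_d=M_d^{2q}$. Since $M_d^q\ge2q$,
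$$\ln T_{d+1}\le2qM_d^q\le T_d.$$
The number of calls is therefore at most $T_H\le\exp^{(H-2)}(T_2)$. Finally, $M_2\le X^{O(|\mathcal A|)}$ gives $T_2\le X^{O(|\mathcal A|H^3)}$. ∎

### A.3 Exact Observation Models

An RSS tree of width $C$ defines a *tree model*. Its states are the nodes and a fail-state. A node has the rewards and observation law of its underlying state. Under action $a$ it moves nominally to a uniform $a$-child, and leaves move to the fail-state. Let $\hat V^\pi_d$ denote robust values in this model.

**Lemma 7.** *If $\rho_Z=0$, some $C\le X^{O(H)}$ gives $\mathbb E\sup_\pi|\hat V^\pi_H(s_0)-V^\pi_H(s_0)|\le\epsilon/4$.*

*Proof.* Let $J$ be the least power of two with $J\ge16H^2/\epsilon$. In both models, restrict $\eta$ in the transition backup (2) to $\{0,H/J,\dots,(J-1)H/J\}$. This changes each root value by at most $\epsilon/16$. We work with the restricted recursion.

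For a class $\mathcal F$ of functions on $\mathcal S$ and independent uniform signs $\sigma_i$, define
$$\mathfrak R(\mathcal F)=\sup_{s_1,\dots,s_C}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1C\sum_i\sigma_if(s_i)\Big|.$$
We use three facts.

1. Applying to each coordinate an $\ell$-Lipschitz map that fixes zero multiplies this expectation by at most $2\ell$ (Ledoux and Talagrand 1991, Theorem 4.12).
2. Applying a Markov kernel does not increase $\mathfrak R$, by Jensen's inequality.
3. The pointwise maximum of $J$ classes has complexity at most $J^2$ times the largest of theirs. Indeed, $\max(f,f')=(f+f'+|f-f'|)/2$ costs a factor of 3 per doubling.

Let $\mathfrak R_d$ be the complexity of $\{V^\pi_d\}_\pi$, with $\mathfrak R_0=0$. Since $W^{\pi,a}(s)=\mathbb E_{o\sim\nu}z(o|s)V^{\pi_{a,o}}_{d-1}(s)$, Jensen's inequality and the first fact bound the complexity of these functions by $2B\mathfrak R_{d-1}$. Truncating at a fixed $\eta$ gives at most $4B\mathfrak R_{d-1}$. Hence
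$$\mathfrak R_d\le|\mathcal A|\big[C^{-1/2}+J^2(4B\mathfrak R_{d-1}+HC^{-1/2})\big],$$
so $\mathfrak R_d\le X^{O(d)}/\sqrt C$.

Let $\mathrm{err}_d=\sup_s\mathbb E\sup_\pi|\hat V^\pi_d(s)-V^\pi_d(s)|$, for a tree rooted at $s$. By symmetrization, the expected largest sampling error of the means of $\min(W^{\pi,a},\eta)$, over $\pi$ and the $J$ grid points, is at most $8JB\mathfrak R_{d-1}$. Thus
$$\mathrm{err}_d\le|\mathcal A|(\mathrm{err}_{d-1}+8JB\mathfrak R_{d-1}),$$
and $C=X^{O(H)}$ gives $\mathrm{err}_H\le\epsilon/8$. ∎

**Proof of Theorem 3.** Sample the tree model of Lemma 7. It has $n\le X^{O(H^2)}$ states and known transitions. Put $\xi=\epsilon/(40H)$. We build lists $\mathcal L_d$ of controllers, now with unrestricted menu sizes, and vectors $v_p\in[0,H]^n$ such that:

1. the certified value of each $p\in\mathcal L_d$ in the tree model is at least $v_p-5d\xi$;
2. for every policy $\pi$, some $p\in\mathcal L_d$ has $\|v_p-\hat V^\pi_d\|_\infty\le5d\xi$.

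Start from the empty controller with $v=0$. Given $\mathcal L_{d-1}$, apply Lemma 3 with label set $\mathcal L_{d-1}$ and
$$\phi(o,p)=\big(z(o|s)v_p(s)\big)_s,\qquad m=\lceil nB^2H^2/\xi^2\rceil.$$
Take the targets from a Euclidean $\xi$-net of $[0,H]^n$ of log-cardinality $O(n\ln(nH/\xi))$. Every $\Phi(D)$ is then within $3\xi$ of some $\Phi(D_y)$.

Run all the decoders on common samples from $\nu$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n,X)$ calls give estimates $w_y\in[0,H]^n$ with $\|w_y-\Phi(D_y)\|_\infty\le\xi$ for all $y$, except with probability $\epsilon/(4H^2)$.

A member $p$ of $\mathcal L_d$ consists of an action distribution $q$ from an $\ell_1$-net of accuracy $\xi/H$, and a decoder $D_{y_a}$ for each action. Set
$$v_p(s)=\min\Big\{H,\ \sum_aq(a)\big[r(s,a)+\gamma\mathsf T_{\rho_P}(\hat P_{s,a},w_{y_a})\big]\Big\},$$
where $\hat P$ is the tree kernel. Property 1 follows from (5) and the accuracy of $w_y$. For property 2, let $D_a$ send $o$ to the list element that approximates $\pi_{a,o}$. Then $\Phi(D_a)$ is within $5(d-1)\xi$ of the tree model's $W^{\pi,a}$ in the sup norm. Passing to some $w_{y_a}$ adds $4\xi$, and rounding the action distribution adds $\xi$.

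Run the member of $\mathcal L_H$ with the largest $v_p(s_0)$. In the tree model, the policy it induces is suboptimal by at most $10H\xi=\epsilon/4$. By Lemma 7, passing to the original model costs at most $\epsilon/2$ in expectation. The failure events cost at most $\epsilon/4$. The total number of calls is $\mathrm{poly}(n,X)=X^{O(H^2)}$. ∎

**Proof of Corollary 1.** Rewards from time $H$ onward total at most $\gamma^H/(1-\gamma)$. Hence $N_\infty(\epsilon)\le N_H(\epsilon/2)$ for some $H=O(\log(1/\epsilon))$, and Theorems 2 and 3 give the upper bounds.

In the models of Theorem 1, both (11) and the bound on the planner's return remain valid at infinite horizon. The largest $H$ with $\epsilon\le\epsilon_H$ is $\Theta(\log(1/\epsilon))$, and for this $H$ we get $N_\infty(\epsilon)\ge\exp^{(H-2)}(1)$. ∎
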